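# Few-Shot Diffusion Models with a Frozen Backbone Move the Curse of Dimensionality from Samples to Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot diffusion models adapt a frozen pretrained backbone to a small target dataset. When the source and target are linear images of one $d$-dimensional latent distribution, the exact minimizer of the fine-tuning objective escapes the curse of dimensionality (Yang et al., 2024). We determine how many calls to the backbone this escape costs.

Consider subgaussian latents with Lipschitz scores, $d\ge5$, an exact backbone, early stopping time $\delta\le1$, $n\ge2d$ target samples and $Q\ge n$ calls. Up to logarithmic factors and constants depending on $d$, the minimax score error is
$$\frac1n+\min\Big\{\frac{\delta^{-d/2}}{nQ},\ (nQ)^{-4/(d+4)}\Big\}.$$
The second term is the minimax error of training from scratch on $nQ$ samples.

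The lower bound is unconditional. It allows adaptive exact queries at every noise level, and it holds for strongly log-concave latents whose condition number is arbitrarily close to one. Hence gradient descent through a frozen backbone has no polynomial guarantee over log-concave latents. The upper bound comes from a new cached form of score matching, which also tolerates an inexact backbone. We count calls and leave all other computation unrestricted.

## 1 Introduction

A few-shot diffusion model starts from a network trained on $n_s$ source samples, freezes most of it, and fits a small adapter on $n$ target samples. Yang et al. (2024) gave a theory of this procedure. They assume that the source and target are $A_sZ$ and $A_{ta}Z$ for a common latent variable $Z\in\mathbb R^d$, and they fine-tune a linear encoder and decoder. Their score error is $\widetilde O(n_s^{-2/d}+n^{-1/2})$, so the target exponent does not deteriorate with $d$.

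This bound concerns a global minimizer and does not account for the work of finding it. Yang et al. solve the optimization problem for an isotropic Gaussian latent, and leave open whether gradient descent can handle log-concave latents. The main expense of fine-tuning is forward and backward passes through the frozen network, which we refer to as *calls*. This leads to the following question:

*How many calls to its backbone does a few-shot diffusion model need in order to escape the curse of dimensionality?*

We answer it up to logarithmic factors. Let $r(N)$ be the minimax score error of training from scratch on $N$ samples. For an exact backbone, subgaussian latents with Lipschitz scores, $d\ge5$ and $Q\ge n\ge2d$, we prove
$$\text{minimax error with $n$ samples and $Q$ calls}\;=\;\widetilde\Theta\big(1/n+r(nQ)\big).\tag{1}$$
Above the parametric floor $1/n$, samples and calls enter only through their product. In the worst case, saving a factor $Q$ in target data costs $Q$ calls.

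A counting argument suggests why. At resolution $\sqrt\tau$, the latent space has about $\tau^{-d/2}$ cells, and $Q$ calls inspect about $Q$ of them. Under the unknown target decoder, roughly $nQ\tau^{d/2}$ samples land in inspected cells. We show that these coincidences can all be used. We also show that adaptivity, exact arithmetic and queries at higher noise levels yield essentially nothing more.

Our results are as follows.

- **Upper bound.** A cached score matching algorithm attains (1). If the backbone has score error $\varepsilon_s$, the bound grows by $\widetilde O(\varepsilon_s)$.
- **Lower bound.** No method that accesses the backbone through calls does better, even for nearly Gaussian, strongly log-concave latents. This answers the question of Yang et al. negatively, in the sense of polynomial guarantees.
- **Precomputation.** If a square linear adapter is computed from the samples and an arbitrary $S$-bit summary of the latent distribution, the same lower bound holds with $S$ in place of $Q$.

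## 2 Related Work

**Score estimation and transfer.** Rates for diffusion models trained from scratch were obtained by Oko et al. (2023), Chen et al. (2023), Wibisono et al. (2024) and Zhang et al. (2024). The rate $r(N)$ is essentially contained in the last two works, and we rederive it in our setting. Transfer is studied by Yang et al. (2024), Cheng et al. (2025), Yu & Yu (2026) and Yang & Madrid Padilla (2026). To our knowledge, no earlier work gives a tradeoff between target samples and backbone calls.

**Computational lower bounds.** Chewi et al. (2023) and Xun & Price (2026) bound the number of queries needed to *sample* from a given model. Sampling from our hard latents is easy, and the difficulty lies entirely in adapting them. Bruna et al. (2021), Song (2024) and Risteski & Vuong (2026) prove hardness of density estimation, score estimation and learning to sample under cryptographic assumptions. Our bounds need no such assumption and have matching exponents, but they apply to restricted access.

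**Borrowed ideas.** Our product law is modeled on the data–time tradeoff for the Even–Mansour cipher, where a public random object is hidden by a secret shift (Even & Mansour, 1997; Dunkelman et al., 2012). A product of two sample sizes also governs likelihood-free testing (Gerber & Polyanskiy, 2024). Gaussian priors are a standard tool against adaptive linear measurements (Traub et al., 1988). Our algorithm uses an anchor as a control variate, as in Johnson & Zhang (2013), and piecewise polynomial scores, as in Gatmiry et al. (2024). Lemma D.1(c) is a score perturbation bound in the style of Lee et al. (2022). The information inequality behind Theorem 5.3 is in the spirit of Hadar et al. (2019) and uses the method of Lehec (2013).

## 3 Few-shot Diffusion Models with a Frozen Backbone

### 3.1 The Forward Process and the Score Error

The forward process is $X_t=m_tX_0+\sigma_t\xi$, where $m_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and $\xi$ is standard Gaussian. A subscript $t$ on a density denotes its noised version. Fix $T\ge2$, $\beta\ge2$, $C_Z\ge8d$ and an early stopping time $\delta\in[0,1]$.

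**Assumption 3.1.** The target samples are i.i.d. copies of $X=AZ$, where $A\in\mathbb R^{D\times d}$ has orthonormal columns and $Z\sim q$. The latent $q$ belongs to the class $\mathcal P$ of positive $C^2$ densities with
$$\mathbb E\,e^{|Z|^2/C_Z}\le2,\qquad \|\nabla^2\log q_t\|\le\beta\quad(0\le t\le T).$$

This is the target model of Yang et al. (2024), with their tail condition written as a moment bound. For fixed $\eta\in(0,1/2]$, let $\mathcal P_\eta\subset\mathcal P$ consist of the latents with
$$(1-\eta)I\preceq-\nabla^2\log q_t\preceq(1+\eta)I\quad\text{for all }t.$$

Let $p_t$ be the noised target density. The error of a possibly randomized estimator $\hat s$ is
$$\mathcal E(\hat s)=\int_\delta^T\!\!\int \mathbb E\,|\hat s(x,t)-\nabla\log p_t(x)|^2\,p_t(x)\,dx\,dt .$$
The expectation is over the samples and the estimator's randomness. Up to the factor $T-\delta$, this is the criterion of Yang et al.

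### 3.2 Backbone Calls and Training from Scratch

A *backbone* is a function $\mathsf b(z,t)$ with pretraining error
$$\varepsilon_s=\int_\delta^T\mathbb E_{q_t}|\mathsf b(\cdot,t)-\nabla\log q_t|^2\,dt .$$
It is *exact* if $\mathsf b=\nabla\log q_t$. The fine-tuned model of Yang et al. is
$$s_V(x,t)=V\mathsf b(V^\top x,t)-\sigma_t^{-2}(I-VV^\top)x,\qquad V^\top V=I_d .$$

A *call* returns $\mathsf b(z,t)$, and its Jacobian in $z$ if it exists, at a chosen point $(z,t)$. A *$Q$-call method* receives the target samples and then a test point $(x,t)$. It makes at most $Q$ adaptive calls in total and outputs $\hat s(x,t)$. It has no other access to $q$, and its remaining computation is unrestricted. Thus $Q$ covers fine-tuning together with one evaluation of the resulting model. The definition includes gradient descent on $V$, restarts, and nonlinear adapters of any size.

For $N\ge1$, put
$$\tau=\max\{\delta,N^{-2/(d+4)}\},\qquad r(N)=\frac{\tau^{-d/2}}{N}=\min\Big\{\frac{\delta^{-d/2}}N,\ N^{-4/(d+4)}\Big\}.$$
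Note that $r(N)\le\tau^2$, with equality if $\delta<\tau$.

**Proposition 3.2.** Let $d\ge5$ and $N\ge2d$. With $N$ samples and no backbone, the minimax error over $\mathcal P$, and over $\mathcal P_\eta$, is $\widetilde\Theta(r(N))$.

**Notations.** Unless stated otherwise, $N=nQ$ and $\ell=\log(eN)$. Constants $c,C>0$ depend only on $d,\beta,C_Z,T,\eta$. They never depend on $D,n,Q$ or $\delta$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors $\ell^C$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\varphi$ for the standard Gaussian density.

## 4 Backbone Calls Multiply the Target Sample Size

**Theorem 4.1.** Suppose that Assumption 3.1 holds, $d\ge5$ and $Q\ge n\ge2d$. There is a $Q$-call method, using no Jacobians, such that
$$\mathcal E(\hat s)\le\ell^C\Big(\varepsilon_s+\frac1n+r(nQ)\Big).$$
If the backbone is exact, the output can be taken to be a model $s_V$.

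### 4.1 Discussion on the Upper Bound

**The role of pretraining.** Applying Proposition 3.2 to $n_s$ source samples gives a backbone with expected error $\widetilde O(r(n_s))$. Up to logarithms, the total error is then
$$1/n+r\big(\min\{n_s,\ nQ\}\big).$$
So $\max\{n,n_s/n\}$ calls suffice to make full use of the pretraining.

**A budget of one pass.** For $\delta=0$ and $Q=n$, the error with an exact backbone is $\widetilde O(n^{-8/(d+4)})$. This doubles the exponent of training from scratch.

**Proof sketch.** We divide space and time into about $\tau^{-d/2}$ cells. On each cell, polylogarithmically many calls determine the score. We cache a random fraction of the cells. Every candidate rotation can then be evaluated, at no further cost, on those samples that it sends into the cache.

Different candidates see different samples, so their raw losses are too noisy to compare. We therefore evaluate one anchor rotation on all samples and subtract its loss. The noise in the difference is controlled by the errors of the candidate and the anchor. Replacing the anchor by the best candidate reduces its excess error by a constant factor, and logarithmically many rounds finish the job. Appendices A and B give the proof.

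## 5 No Frozen-backbone Method Does Better

**Theorem 5.1.** Let $d\ge5$, $D\ge d$, $n,Q\ge1$ and $\eta\in(0,1/2]$. For every $Q$-call method, there are $q\in\mathcal P_\eta$ and $A$ such that, with the exact backbone,
$$\mathcal E(\hat s)\ge c\Big(\frac1n+\frac{r(nQ)}{\ell^3}\Big).$$
This remains true if a call may instead return the exact value of any linear functional of the density $q$.

**Corollary 5.2.** Let $d\ge5$ and $Q\ge n\ge2d$. With an exact backbone, the minimax error of $Q$-call methods is $\widetilde\Theta(1/n+r(nQ))$, over both $\mathcal P$ and $\mathcal P_\eta$.

Some methods replace fine-tuning by a hypernetwork, which is built during pretraining and maps target samples to an adapter. The next result allows unrestricted access to $q$ in building it.

**Theorem 5.3.** Let $D=d\ge5$ and $S\ge1$. Let $\mathsf M(q)$ be any measurable summary taking at most $2^S$ values. Let $\hat V$ be an orthogonal matrix computed from $\mathsf M(q)$ and $n$ target samples. Then there are $q\in\mathcal P_\eta$ and $A$ such that, with the exact backbone,
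$$\mathcal E(s_{\hat V})\ge c\Big(\frac1n+\frac{r(nS)}{\log^3(enS)}\Big).$$

### 5.1 Discussion on the Lower Bound

**Gradient descent on log-concave latents.** By Theorem 5.1, a uniform guarantee of error $\varepsilon$ over $\mathcal P_\eta$ requires
$$nQ\ \ge\ \widetilde\Omega\big(\varepsilon^{-1}\max\{\delta,\sqrt\varepsilon\}^{-d/2}\big).$$
Taking $\delta=\sqrt\varepsilon$ gives $nQ\ge\widetilde\Omega(\varepsilon^{-1-d/4})$. The exponent is unbounded in $d$. Hence no method, whatever its step sizes or initialization, can keep both its samples and its calls polynomial in $d$, $1/\varepsilon$ and $1/\delta$.

Table 1: Optimal resources for error $\varepsilon$ when $\delta\le\sqrt\varepsilon$, up to logarithms.

| Regime | Target samples | Backbone calls |
|---|---|---|
| Fewest samples | $\varepsilon^{-1}$ | $\varepsilon^{-d/4}$ |
| Balanced | $\varepsilon^{-(d+4)/8}$ | $\varepsilon^{-(d+4)/8}$ |
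| From scratch | $\varepsilon^{-(d+4)/4}$ | none |

**Proof sketch.** We perturb a Gaussian latent by a small random field whose law is rotation invariant. Calls become linear measurements of the field. Target samples can be simulated from noisy linear measurements of the rotated field.

We compare this experiment with one in which the samples come from an independent field. The two are close as long as the queried subspace has little overlap with the rotated data. A calculation with spherical harmonics bounds this overlap for every subspace that the method might choose. Appendix C gives the proof.

## 6 Conclusion

In the shared latent model, a frozen backbone removes the curse of dimensionality from the number of target samples only by moving it into the number of calls. The product of the two must reach the sample complexity of training from scratch. Under the conditions of Corollary 5.2, this is also sufficient down to the parametric floor.

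**Future work and limitation.** Our results are minimax, and particular latents can be much easier. The constants and logarithmic powers depend on $d$. The upper bound needs $Q\ge n$ and searches a net of rotations, so it saves calls but does not run in time polynomial in $d$.

The lower bounds do not cover methods that inspect or update the backbone's weights after seeing the target samples. They also do not cover a precomputed summary combined with adaptive calls. We have no upper bound matching Theorem 5.3.

# Appendix

## A The Interpolated Backbone

We work in $\mathbb R^d$. Choose $R=C_0\sqrt\ell$ so that, for every $q\in\mathcal P$ and every $t$,
$$\mathbb E\big[(1+|X_t|^2)\mathbf 1\{|X_t|>R\}\big]\le N^{-10}.\tag{2}$$

Parametrize time by $u=\log(e^t-1)$. Then $dt=\sigma_t^2du$ and $\sigma_t/m_t=e^{u/2}$. Let $\mathcal I$ be the range of $u$ for $t\in[\tau,T]$, so that $1\le|\mathcal I|\le C\ell$. Write
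$$q(x,u)=q_t(x),\qquad h=-\sigma_t\nabla\log q_t,\qquad \hat h=-\sigma_t\mathsf b .$$
By Lemma D.1, $|h|\le C_1R$ whenever $|x|\le2R$.

**Lemma A.1.** Let $r_1=c\sqrt\tau/\ell$ and $r_2=c/\ell$, with $c$ small. For $|x|\le2R$ and $u\in\mathcal I$, the function $q$ extends holomorphically to the polydisc $|x_i'-x_i|\le r_1$, $|u'-u|\le r_2$. On this polydisc,
$$|q(x',u')/q(x,u)-1|\le1/2 .$$

*Proof.* Let $m,\sigma$ correspond to $u$, and $m',\sigma'$ to $u'$. Writing $x=mz+\sigma\xi$, we have
$$\frac{x'-m'z}{\sigma'}=e^{(u-u')/2}\xi+\omega,\qquad \omega=\frac{x'-(m'/m)x}{\sigma'} .$$
Here $\sigma^2\ge\tau/2$, $|\sigma'/\sigma-1|\le Cr_2$ and $|m'/m-1|\le C\sigma^2r_2$. Hence $|\omega|\le Cc/\sqrt\ell$. The ratio of the Gaussian kernels at $(x',u')$ and $(x,u)$ is therefore $e^\Xi$, with
$$|\Xi|\le Cc\,(1+|\xi|^2/\ell).$$

By Lemma D.1(a),
$$\mathbb E\big[e^{|\xi|^2/2}\mid X_t=x\big]=\frac{(2\pi\sigma^2)^{-d/2}}{q_t(x)}\le e^{C\ell}.$$
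Jensen's inequality gives $\mathbb E[e^{|\xi|^2/(2\ell)}\mid X_t=x]\le C$. For small $c$, we have $|e^\Xi-1|\le Cc\,e^{|\xi|^2/(2\ell)}$. Since $q(x',u')/q(x,u)=\mathbb E[e^\Xi\mid X_t=x]$, the bound follows. Holomorphy follows by dominated convergence. ∎

Partition $\mathbb R^d\times\mathcal I$ into congruent boxes. Their spatial sides are $r_1/10$, and their time side lies in $[r_2/20,r_2/10]$. The *cells* are the boxes that meet $\{|x|\le R\}$. There are at most $\ell^C\tau^{-d/2}$ of them.

Let $k=\lceil C\ell\rceil$, with $C$ large. For each cell, do the following.

1. Shrink the cell by the factor $1-k^{-2}$ and translate it uniformly at random within the cell.
2. Interpolate $\hat h$ at the tensor Chebyshev nodes of degree $k$ in the translated box.
3. Project the values of the interpolant onto the ball of radius $C_1R$.

This defines a function $\tilde h$ on all cells. Obtaining it on one cell takes at most $\ell^C$ calls.

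**Lemma A.2.** Averaging over the translations,
$$\mathbb E\int_{\mathcal I}\int_{|x|\le R}|\tilde h-h|^2q\,dx\,du\le\ell^C\varepsilon_s+CN^{-10}.$$
For an exact backbone, $|\tilde h-h|\le N^{-10}$ on every cell.

*Proof.* By Lemma A.1 and Cauchy's estimate, $h$ is holomorphic and bounded by $C/r_1$ on the polydisc with half the radii around a cell's center. Its Taylor polynomial of degree $k$ in each variable therefore approximates it within $(C/r_1)2^{-k}$ on the cell.

Chebyshev interpolation has Lebesgue constant $O(\log k)$ in each variable. Extrapolating a degree-$k$ polynomial by a relative distance $O(k^{-2})$ costs a constant factor. The final projection cannot increase the distance to $h$. Hence
$$\sup_{\rm cell}|\tilde h-h|^2\le\ell^C\sum_{\rm nodes}|\hat h-h|^2+N^{-20}.$$

Each node is uniform on a subset occupying a fraction $k^{-2(d+1)}$ of the cell. By Lemma A.1, $q$ varies by a factor of at most $3$ on the cell. Take expectations, sum over cells, and use $\iint|\hat h-h|^2q\,dx\,du\le\varepsilon_s$. ∎

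## B The Proof of the Upper Bound

### B.1 The Cached Score Matching Algorithm

The first $d$ samples almost surely span the column space of $A$. Let $V_0$ be an orthonormal basis of this space. The remaining samples $V_0^\top X_i$ have the law of $U^*Z$, where $U^*=V_0^\top A\in O(d)$.

The score orthogonal to this space is exactly $-\sigma_t^{-2}(I-V_0V_0^\top)x$. We may therefore assume $D=d$ and $A=U^*$.

For a large constant $C_2$, set
$$n'=\lfloor(n-d)/\ell^{C_2}\rfloor,\qquad \pi=\min\{1,\ Q\tau^{d/2}/\ell^{C_2}\}.$$
If $n'=0$, output $-x$, or $s_I$ when the backbone is exact. By Lemma D.1(a), the error is at most $C\le\ell^C/n$.

Otherwise, let $\mathcal U$ be a $cN^{-10}$-net of $O(d)$, with $\log|\mathcal U|\le C\ell$. Write $h_U(x,u)=U\tilde h(U^\top x,u)$. The algorithm is as follows.

1. For $n'$ of the remaining samples, draw $u_i$ uniformly from $\mathcal I$ and draw Gaussian noise $\xi_i$. Form the noised samples $x_i$.
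2. Cache each cell independently with probability $\pi$, and obtain $\tilde h$ on the cached cells. Put
$$\kappa_U(x,u)=\pi^{-1}\mathbf 1\{|x|\le R\text{ and }(U^\top x,u)\text{ lies in a cached cell}\}.$$
3. Start from any $U_0\in\mathcal U$. For $\lceil C\ell\rceil$ rounds, choose $U_{j+1}\in\arg\min_{U\in\mathcal U}\hat\Delta(U,U_j)$, where
$$\hat\Delta(U,U')=\frac1{n'}\sum_i\kappa_U(x_i,u_i)\Big(|\xi_i-h_U(x_i,u_i)|^2-|\xi_i-h_{U'}(x_i,u_i)|^2\Big).$$

Let $\hat U$ be the final iterate.

Each round needs new calls only to evaluate the anchor $h_{U_j}$, on at most $n'$ cells. With probability at least $1-N^{-10}$, the cache has at most $\ell^C(\pi\tau^{-d/2}+1)$ cells. If it is larger, we abort before making any calls and output $U_0$.

Including one final evaluation, the number of calls is at most $\ell^C(\pi\tau^{-d/2}+n')$. The exponent $C$ here does not depend on $C_2$. Since $n\le Q$, the count is at most $Q$ for large $C_2$.

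### B.2 The Contraction of the Error

Condition on the translations defining $\tilde h$. Let $\nu$ be the law of $(x_i,u_i)$, and let $h^*=-\sigma_t\nabla\log p_t$. Define
$$e_U=\mathbf 1\{|x|\le R\}\,|h_U-h^*|^2,\qquad L(U)=\mathbb E_\nu e_U .$$

**Lemma B.1.** With probability at least $1-N^{-10}$, all $U,U'\in\mathcal U$ satisfy
$$\big|\hat\Delta(U,U')-L(U)+L(U')\big|\le\tfrac18\big(L(U)+L(U')\big)+\zeta,\qquad \zeta=\ell^C\big(1/n+r(N)\big).$$

*Proof.* Fix $U,U'$. Put $L_1=\mathbb E_\nu[\kappa_Ue_U]$ and $L_2=\mathbb E_\nu[\kappa_Ue_{U'}]$.

*Randomness of the cache.* If $\pi=1$, then $L_1=L(U)$ and $L_2=L(U')$. Otherwise, each is a sum over cells of independent nonnegative terms, with means $L(U)$ and $L(U')$ respectively.

By Lemma D.1(a), a rotated cell has $\nu$-mass at most $C\tau^{d/2}$. Also $e_U,e_{U'}\le C\ell$. Each term is therefore at most $C\ell\tau^{d/2}/\pi\le\ell^C/n$. Bernstein's inequality gives, with probability at least $1-e^{-C\ell}$ for any prescribed $C$,
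$$|L_1-L(U)|\le\frac{L(U)}{50}+\frac{\ell^{C'}}n,\qquad |L_2-L(U')|\le\frac{L(U')}{50}+\frac{\ell^{C'}}n .$$

*Randomness of the samples.* Condition on the cache. A summand of $\hat\Delta$ equals
$$F=\kappa_U\big(e_U-e_{U'}-2\langle\xi-h^*,h_U-h_{U'}\rangle\big).$$
By Lemma D.1(b), $\xi-h^*$ is conditionally centered and subgaussian given $(x,u)$. Thus $\mathbb EF=L_1-L_2$. Moreover,
$$|F|\le\kappa_U|h_U-h_{U'}|\,(CR+2|\xi-h^*|).$$
On the ball, $|h_U-h_{U'}|\le CR$ and $|h_U-h_{U'}|^2\le2(e_U+e_{U'})$. It follows that
$$\mathbb E|F|^j\le j!\,(C\ell/\pi)^{j-1}(L_1+L_2)\qquad(j\ge2).$$
Bernstein's inequality now gives, with probability at least $1-2e^{-v}$,
$$|\hat\Delta-L_1+L_2|\le\frac{L_1+L_2}{50}+\frac{C\ell v}{n'\pi}.\tag{3}$$

Take $v=C\ell$ and a union bound over all pairs. Finally, $1/(n'\pi)\le\ell^C(1/n+r(N))$. ∎

### B.3 The Proofs of Theorem 4.1 and Proposition 3.2

**The error on the cells.** Let $U_\circ$ be the net point nearest to $U^*$. Lemma B.1 holds for all pairs, so it applies to the adaptively chosen anchors. From $\hat\Delta(U_{j+1},U_j)\le\hat\Delta(U_\circ,U_j)$, we obtain
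$$L(U_{j+1})\le\tfrac27L(U_j)+\tfrac97L(U_\circ)+\tfrac{16}7\zeta .$$
Since $L\le C\ell$ always, this yields
$$L(\hat U)\le2L(U_\circ)+4\zeta+N^{-10}.$$
The failure events add at most $C\ell N^{-10}$ in expectation.

By Lemma D.1(a), the density of $U_\circ^\top X_t$ is at most $2q_t$ on the ball of radius $R$. The Lipschitz bound on $h$ and Lemma A.2 then give
$$\mathbb EL(U_\circ)\le\ell^C\varepsilon_s+CN^{-10}.$$

For $t\in[\tau,T]$, output $-h_{\hat U}/\sigma_t$ on the ball and $-x$ outside it. Since $dt=\sigma_t^2du$, the error on the ball is $|\mathcal I|\,\mathbb EL(\hat U)$. The error outside is $O(N^{-10})$ by (2).

If the backbone is exact, Lemma A.2 and (2) allow us to use $s_{\hat U}$ instead.

**The error at short times.** Suppose that $\delta<\tau$, so that $\tau^2=r(N)$. For $t<\tau$, run the forward process from the test point to a uniform time $t'\in[\tau,2\tau]$, and return the estimate at that point.

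Lemma D.1(c) gives
$$\mathbb E\,|\nabla\log p_t(X_t)-\nabla\log p_{t'}(X_{t'})|^2\le C\tau .$$
Hence the error on $[\delta,\tau]$ is at most twice the error on $[\tau,2\tau]$, plus $C\tau^2$.

For an exact backbone, Lemma D.1(c) also applies to $s_{\hat U}$ along the same coupling. So $s_{\hat U}$ itself satisfies this bound, up to a constant factor. This proves Theorem 4.1. ∎

**Training from scratch.** Consider all piecewise polynomials on the cells, using fixed nodes, with node values in $cN^{-20}\mathbb Z^d$ of norm at most $2C_1R$. Project their values as in Appendix A.

This class has log-cardinality at most $\ell^C\tau^{-d/2}$. By the proof of Lemma A.2, it contains a function within $CN^{-10}$ of $h^*$.

Minimize the denoising loss on the ball over this class, using the $N-d$ remaining samples. Apply (3) with $\pi=1$ and $v=\ell^C\tau^{-d/2}$. A union bound shows that the minimizer has loss $L\le\ell^Cr(N)$, except with probability $N^{-10}$. Extending it as above proves the upper bound in Proposition 3.2. The lower bound is Theorem 5.1 with $Q=1$. ∎

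## C The Proof of the Lower Bounds

We take $A$ to be a rotation $U\in O(d)$ in the first $d$ coordinates. The remaining coordinates of a test point are independent noise. It is therefore enough to treat $D=d$.

### C.1 The Parametric Term

Let $q=\mathcal N(0,\operatorname{diag}(1+\eta/2,1,\dots,1))\in\mathcal P_\eta$. Compare $U=I$ with a rotation by the angle $c/\sqrt n$ in the first two coordinates.

The backbone and the summary are the same under both hypotheses. The two laws of the dataset have KL divergence at most $Cc^2$. On the unit ball and for $t\in[1,2]$, both noised densities are bounded below, and the scores are at squared $L^2$ distance at least $c'/n$. Le Cam's two-point inequality gives error at least $c''/n$.

### C.2 The Hard Latent Distributions

Set
$$K=\lfloor c_1\tau^{-1/2}\rfloor,\qquad a^2=c_2\,r(N)/\ell^3 .$$
We choose $c_1$ small, then a constant $K_0$ large, and then $c_2$ small.

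If $K<K_0$ or $r(N)<1/n$, then $r(N)\le C/n$ and Section C.1 suffices. We assume neither holds. In particular, $n\ge\tau^{-2}\ge K$ and $\log K\le\ell$.

Let $H_k:S^{d-1}\to\mathbb R^{M_k}$ list an orthonormal basis of the degree-$k$ spherical harmonics, with respect to the uniform probability measure. We use the standard facts
$$|H_k|^2=M_k\asymp k^{d-2},\qquad H_k(U\omega)=\rho_k(U)H_k(\omega),$$
where $\rho_k(U)$ is orthogonal. For Haar-distributed $U$, Schur's relations state that
$$\mathbb E_U\big[\langle v,\rho_k(U)w\rangle\langle v',\rho_{k'}(U)w'\rangle\big]=\mathbf 1_{k=k'}\,\frac{\langle v,v'\rangle\langle w,w'\rangle}{M_k}.\tag{4}$$

From now on, $k$ ranges over the odd integers in $[K,2K]$. Put $M=\sum_kM_k\asymp K^{d-1}$.

Fix a smooth function $b:\mathbb R\to[0,1]$, supported in $(0,1)$, with $b'\ge1$ on $[1/4,1/2]$. For $1\le j\le K$, put $b_j(s)=b(K(s-1)-j+1)$. These functions are supported on $K$ disjoint shells. Define
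$$\Psi(x)=M^{-1/2}\big(b_j(|x|)\,H_k(x/|x|)\big)_{j,k}.$$
Then $\Psi(Ux)=\rho(U)\Psi(x)$ for an orthogonal representation $\rho$, and $\rho(-I)=-I$.

A homogeneous harmonic polynomial $P$ of degree $k$ satisfies
$$\int_{S^{d-1}}|\nabla P|^2=k(2k+d-2)\int_{S^{d-1}}P^2 ,$$
and its partial derivatives are again harmonic. By invariance, the norm of each derivative tensor of the polynomial extension of $H_k$ is constant on the sphere. Iterating the identity therefore gives
$$|\nabla^i\Psi|\le CK^i\qquad(0\le i\le3).\tag{5}$$

Let $W$ be a standard Gaussian vector, and set
$$f=\langle W,\Psi\rangle,\qquad q=\varphi\,(1+af).$$
Since $f$ is odd, $q$ integrates to one. Also $q_t=\varphi\,(1+aP_tf)$, where $P_tf(x)=\mathbb Ef(m_tx+\sigma_t\xi)$.

**Lemma C.1.**

(a) With probability at least $0.99$, we have $\sup|af|\le0.01$ and $q\in\mathcal P_\eta$. We call such $W$ *good*.

(b) Let $g_{x,t}$ be the derivative of $P_t\Psi$ at $x$ in the direction $x/|x|$. There is a set $\mathcal X\subset\{1\le|x|\le2\}$ of volume at least $c$ such that $|g_{x,t}|\ge K/2$ for all $x\in\mathcal X$ and $t\le2\tau$.

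*Proof.* (a) By (5), Dudley's bound and Markov's inequality, with probability at least $0.99$,
$$\sup|\nabla^if|\le C\sqrt\ell\,K^i\qquad(i\le2).$$
The operator $P_t$ preserves these bounds. Since $r(N)\le\tau^2$, we have $a\sqrt\ell K^2\le C\sqrt{c_2}$. This gives the amplitude and Hessian bounds for small $c_2$. Because $f$ is odd, $|Z|$ has the same law under $q$ as under $\varphi$, which gives the tail condition.

(b) Let $\mathcal X$ consist of those $x$ in the annulus for which $K(|x|-1)$ has fractional part in $[1/4,1/2]$. There $|g_{x,0}|\ge K$. By (5),
$$|g_{x,t}-g_{x,0}|\le C(K^2\sqrt t+Kt)\le Cc_1K .$$
Take $c_1$ small. ∎

### C.3 A Gaussian Experiment

Draw $U$ from Haar measure, and draw $G_1,\dots,G_n$ independently from $\varphi$. Let $\gamma=a\sqrt{C_3\ell}$, with $C_3$ a large constant. Observe
$$y_i=\gamma f(U^\top G_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,1)\ \text{independent}.$$

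**Simulating the samples.** Choose a sign $\varsigma_i$ whose conditional mean is $ay_i/\gamma$, clipped to $[-1,1]$. Return $\varsigma_iG_i$.

Its density is $\varphi(x)(1+\chi(x))$, where $\chi(x)=\mathbb E[\varsigma_i\mid G_i=x,W,U]$ is odd. For good $W$ and large $C_3$, the Gaussian tail bound gives
$$|\chi(x)-af(U^\top x)|\le\frac1{100n}.$$
The simulated dataset is then within total variation $0.01$ of a true target dataset.

**Simulating the calls.** A linear functional of $q$ is an affine function of $W$. A score and its Jacobian are determined by $q_t,\nabla q_t,\nabla^2q_t$ at one point, hence by at most $(d+1)^2$ such functionals. For bad $W$, undefined answers are filled in arbitrarily.

We may thus assume that the method sees $(G,y)$ and makes $J=(d+1)^2Q$ adaptive queries $w_i=\langle v_i,W\rangle$. After Gram–Schmidt, the $v_i$ are orthonormal. Redundant queries are replaced by queries to dummy Gaussian coordinates, on which $\Psi$ vanishes.

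**The two worlds.** Let $\mathsf A$ have rows $\gamma\Psi(G_i)^\top$, so that $y=\mathsf A\rho(U)W+\xi$. Set
$$\Sigma=I+\mathsf A\mathsf A^\top,\qquad \mu_0=\mathsf A^\top\Sigma^{-1}y,\qquad B_0=\mathsf A^\top\Sigma^{-1}\mathsf A,$$
$$\mu=\rho(U)^\top\mu_0,\qquad B=\rho(U)^\top B_0\,\rho(U).$$
Given $G$, the vector $y\sim\mathcal N(0,\Sigma)$ is independent of $U$. Hence $\mu_0\sim\mathcal N(0,B_0)$, and $B_0\preceq\mathsf A^\top\mathsf A$.

In this *real world*, the law of $W$ given $(U,G,y)$ is $\mathcal N(\mu,I-B)$. In the *null world*, $(U,G,y)$ has the same law, but $W\sim\mathcal N(0,I)$ is independent of it. In the null world, $U$ is independent of everything the method sees.

Let $n_j$ be the number of $G_i$ in shell $j$, and put
$$\theta=\gamma^2\max_j n_j/M .$$
Each $n_j$ is binomial with mean at most $Cn/K$. Since $n\ge K$, we have $\mathbb E\max_jn_j\le C\ell n/K$. Therefore
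$$Q\ell\,\mathbb E\theta\le C\ell^3a^2NK^{-d}\le Cc_2 .\tag{6}$$

**Lemma C.2.** Averaging over $U$ with $(G,y)$ fixed,
$$\mathbb E_UB\preceq\theta I,\qquad \mathbb E\,\big\|\mathbb E_U[\mu\mu^\top]\big\|\le C\ell\,\mathbb E\theta .$$
Moreover, $\mathbb E\langle v,B_0v\rangle\le\mathbb E\theta$ for every fixed unit vector $v$.

*Proof.* For $x$ in shell $j$, orthonormality of the harmonics gives
$$\mathbb E_U\big[\Psi(Ux)\Psi(Ux)^\top\big]=b_j(|x|)^2M^{-1}I_j ,$$
where $I_j$ is the projection onto the coordinates of that shell. Together with $B_0\preceq\mathsf A^\top\mathsf A$ and the rotation invariance of $G$, this proves the first and last claims.

For the middle claim, split $\mu_0$ into blocks $\mu_{jk}\in\mathbb R^{M_k}$. Define Gram matrices $\Gamma^k_{jj'}=\langle\mu_{jk},\mu_{j'k}\rangle$. By (4), every unit vector $v$ satisfies
$$\mathbb E_U\langle v,\mu\rangle^2=\sum_k\frac1{M_k}\sum_{j,j'}\langle v_{jk},v_{j'k}\rangle\Gamma^k_{jj'}\le\max_k\frac{\|\Gamma^k\|}{M_k}.$$
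We bound the diagonal and off-diagonal parts separately.

Given $G$, each $\mu_{jk}$ is a centered Gaussian vector, and
$$\mathbb E\big[|\mu_{jk}|^2\mid G\big]\le\gamma^2n_jM_k/M\le\theta M_k .$$
A maximal inequality over at most $K^2$ blocks gives
$$\mathbb E\Big[\max_{j,k}|\mu_{jk}|^2/M_k\ \Big|\ G\Big]\le C\ell\theta .$$

Now condition only on the radii $|G_i|$, which determine $\theta$. The matrix $B_0$ is block diagonal over shells, and each block depends only on the samples in its shell. Hence the vectors $(\mu_{jk})_k$ are independent for different $j$, and each has a $\rho$-invariant law.

By (4), for $j\ne j'$, the conditional second moment of $\Gamma^k_{jj'}$ is at most $\theta^2M_k$. The off-diagonal parts therefore satisfy
$$\mathbb E\Big[\max_k\frac{\|\Gamma^k_{\rm off}\|_F}{M_k}\ \Big|\ \text{radii}\Big]\le\Big(\sum_k\frac{K^2\theta^2}{M_k}\Big)^{1/2}\le C\theta K^{(5-d)/2}\le C\theta .$$
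The last step uses $d\ge5$. ∎

Fix a unit vector $v$. Add one more dummy coordinate $W_0=\langle e_0,W\rangle$, which the method never queries. Define
$$Y=\langle W,\rho(U)^\top v\rangle,\qquad Y'=Y+W_0/30 .$$

**Lemma C.3.** For small $c_2$, the joint laws of $Y'$ and the method's view in the two worlds are within total variation $0.01$.

*Proof.* All expectations are in the null world. Let $\Pi$ be the projection onto the span of $v_1,\dots,v_J$, and let $w=\sum_{i\le J}w_iv_i$. Conditionally on $(U,G,y)$ and the method's random coins, the $w_i$ are independent standard Gaussians.

Since $U$ is independent of the view, Lemma C.2 and (6) give
$$\mathbb E|\Pi\mu|^2+\mathbb E\operatorname{tr}(\Pi B)+\mathbb E\langle w,Bw\rangle\le Cc_2 .\tag{7}$$

Treat $Y'$ as one additional query, in the direction $v'=\rho(U)^\top v+e_0/30$. Its orthonormalized direction is
$$v_{J+1}=\frac{(I-\Pi)v'}{|(I-\Pi)v'|}.$$
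The denominator is at least $1/30$, and $|\Pi v'|\le1$. Consequently,
$$\langle v_{J+1},\mu\rangle^2\le C\big(\langle v,\mu_0\rangle^2+|\Pi\mu|^2\big),$$
$$\langle v_{J+1},Bv_{J+1}\rangle\le C\big(\langle v,B_0v\rangle+\operatorname{tr}(\Pi B)\big).$$
Also $\mathbb E\langle v,\mu_0\rangle^2=\mathbb E\langle v,B_0v\rangle\le\mathbb E\theta$, and $w_{J+1}$ is a fresh standard Gaussian. So (7) remains true, with a larger constant, after this query is included. From now on, $\Pi$ and $w$ include it.

Condition on $(U,G,y)$ and the coins. By the chain rule, the density of an adaptive transcript equals the density of the same answers under the realized queries held fixed. Its likelihood ratio $\Lambda$, real over null, is therefore
$$\Lambda=\frac{\mathcal N(w;\Pi\mu,\ I-B_\Pi)}{\mathcal N(w;0,I)},$$
where both densities live on the range of $\Pi$, and $B_\Pi$ is the restriction of $\Pi B\Pi$ to that range.

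On the event $\operatorname{tr}(\Pi B)\le1/2$, we have $(I-B_\Pi)^{-1}\preceq I+2B_\Pi$. The determinant factor in $\Lambda$ is at least one. Thus, on this event,
$$\log\Lambda\ge\langle w,\mu\rangle-\tfrac32|\Pi\mu|^2-2\langle w,Bw\rangle .$$
The sum $\langle w,\mu\rangle=\sum_iw_i\langle v_i,\mu\rangle$ is a martingale, with second moment $\mathbb E|\Pi\mu|^2$.

The total variation distance is at most $\mathbb E(1-\Lambda)_+$. Using $(1-\Lambda)_+\le\min\{1,(-\log\Lambda)_+\}$, we bound it by
$$2\mathbb E\operatorname{tr}(\Pi B)+\big(\mathbb E|\Pi\mu|^2\big)^{1/2}+\tfrac32\mathbb E|\Pi\mu|^2+2\mathbb E\langle w,Bw\rangle\le C\sqrt{c_2}.\qquad∎$$

### C.4 The Proof of Theorem 5.1

Fix a test point $x\in\mathcal X$ and a time $t\in[\tau,2\tau]\subset[\delta,T]$. Write $g=g_{x,t}$ and take $v=g/|g|$.

For good $W$, the radial component of the target score satisfies
$$\Big\langle\frac x{|x|},\nabla\log p_t(x)+x\Big\rangle=\frac{a|g|\,Y}{\varrho},\qquad \varrho=1+aP_tf(U^\top x)\in[0.99,1.01].$$
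Define the corresponding estimate
$$\hat Y=\frac{\langle x/|x|,\ \hat s(x,t)+x\rangle}{a|g|}.$$

In the null world, the map $(U,W_0)\mapsto(-U,-W_0)$ preserves the joint law and the method's view. It changes the sign of $Y'$. Therefore
$$\mathbb P\big(|\hat Y-Y'|\ge\tfrac12\big)\ge\tfrac12\,\mathbb P\big(|Y'|\ge\tfrac12\big)>0.3 .$$
By Lemma C.3, this probability exceeds $0.29$ in the real world.

In the real world, $Y$ and $W_0$ are standard Gaussians. Each exceeds $3$ in absolute value with probability less than $0.003$. Bad $W$ costs at most $0.01$, and replacing simulated samples by true samples costs at most another $0.01$. Hence, with true samples,
$$\mathbb P\big(W\text{ is good and }|\hat Y-Y/\varrho|\ge\tfrac13\big)\ge\tfrac14 .$$

For good $W$, we have $p_t\ge\varphi/2$. Integrate over $x\in\mathcal X$ and $t\in[\tau,2\tau]$, using Lemma C.1(b). This gives
$$\sup_{q\in\mathcal P_\eta,\ U}\mathcal E(\hat s)\ge c\,\tau a^2K^2\ge c'\,r(N)/\ell^3 .$$
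Together with Section C.1, this proves Theorem 5.1. Corollary 5.2 follows from Theorems 4.1 and 5.1. ∎

### C.5 The Proof of Theorem 5.3

Use the same construction with $S$ in place of $Q$. Give $\mathsf M$ an arbitrary fixed value from its range when $W$ is bad.

**The summary reveals little about $U$.** We use the following two facts from Lehec (2013).

- For a Brownian motion $\mathsf B$ and an adapted drift $\alpha$, the law of $\mathsf B_1+\int_0^1\alpha_s\,ds$ has KL divergence at most $\frac12\mathbb E\int_0^1|\alpha_s|^2ds$ from the standard Gaussian.
- Every law of finite divergence has such a representation with equality, on a suitable probability space.

Represent the law of $W$ given $\mathsf M$ with equality. Put $F=\Sigma^{-1/2}\mathsf A\rho(U)$. Then
$$\Sigma^{-1/2}y=FW+\Sigma^{-1/2}\xi,\qquad FF^\top+\Sigma^{-1}=I,\qquad F^\top F=B .$$
Given $(U,G,\mathsf M)$, the vector $\Sigma^{-1/2}y$ is thus the endpoint of a standard Brownian motion with drift $F\alpha$. Its KL divergence from the standard Gaussian is at most $\frac12\mathbb E\int_0^1\langle\alpha_s,B\alpha_s\rangle ds$.

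The pair $(U,G)$ is independent of $\mathsf M$. Averaging and using Lemma C.2 and (6), we obtain
$$I(\mathsf M;y\mid U,G)\le\mathbb E\theta\cdot I(\mathsf M;W)\le S\,\mathbb E\theta\le Cc_2 .$$
By Pinsker's inequality, $(U,\hat V)$ is within total variation $0.01$ of a pair in which $U$ is Haar and independent of $\hat V$.

**At least half of all rotations are far from correct.** Define the positive semidefinite matrix $\mathsf H$ by
$$W^\top\mathsf HW=\int_\tau^{2\tau}\!\!\int|\nabla P_tf|^2\varphi\,dx\,dt .$$
It commutes with $\rho$. By (5) and Lemma C.1(b), $c\le\operatorname{tr}\mathsf H\le C$. Orthogonality of the harmonics gives
$$W^\top\mathsf HW\le\tau\int|\nabla f|^2\varphi\le\frac{C\tau K^2|W|^2}{KM},$$
so $\|\mathsf H\|\le CK^{-d}$.

Let $\mathcal V=\{V:\operatorname{tr}(\mathsf H\rho(V))\le0\}$. Since $\rho(-V)=-\rho(V)$, this set has Haar measure at least $1/2$.

For fixed $V\in\mathcal V$, the quadratic form $W^\top\mathsf H(I-\rho(V))W$ has mean at least $\operatorname{tr}\mathsf H$. By the Hanson–Wright inequality, it is at least $\frac34\operatorname{tr}\mathsf H$ except with probability $2e^{-cK^d}$.

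By (5), $\rho$ is $K^C$-Lipschitz. Take a union bound over a net of $\mathcal V$ of size $K^{C'}$, and use $|W|^2\le CK^d$ with high probability. For large $K_0$, the following hold with probability at least $0.99$:
$$\inf_{V\in\mathcal V}W^\top\mathsf H(I-\rho(V))W\ge\tfrac12\operatorname{tr}\mathsf H,\qquad W^\top\mathsf HW\le2\operatorname{tr}\mathsf H .$$

With true samples, these inequalities, goodness of $W$ and $\hat V^\top U\in\mathcal V$ hold together with probability at least $0.4$. On this event, consider the $L^2(\varphi\,dx\,dt)$ distance on $[\tau,2\tau]$ between $s_{\hat V}$ and the target score. It is at least
$$a\Big(\sqrt{2W^\top\mathsf H\big(I-\rho(\hat V^\top U)\big)W}-0.03\sqrt{W^\top\mathsf HW}\Big)\ge ca .$$
The subtracted term accounts for the two denominators, which lie in $[0.99,1.01]$. Since $p_t\ge\varphi/2$, the worst-case error is at least $ca^2$. Section C.1 supplies the parametric term. ∎

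## D Auxiliary Lemmas

**Lemma D.1.** Let $q\in\mathcal P$, and write $s_t=\nabla\log q_t$ for $t\in[0,T]$.

(a) We have $|s_t(x)|\le C(1+|x|)$ and $e^{-C(1+|x|^2)}\le q_t(x)\le C$.

(b) Let $t>0$. Given $X_t=x$, the noise $\xi$ has mean $-\sigma_ts_t(x)$, and
$$\log\mathbb E\big[e^{\langle v,\,\xi+\sigma_ts_t(x)\rangle}\mid X_t=x\big]\le(1+\beta)|v|^2/2 .$$

(c) For $0\le t<t'\le2$,
$$|s_t(x)-s_{t'}(x')|\le C\big(|x-x'|+\sqrt{t'-t}\,(1+|x'|)\big).$$

*Proof.* (a) Since $\mathbb Es_t(X_t)=0$, we have $|s_t(x)|\le\beta\,\mathbb E|x-X_t|\le C(1+|x|)$.

Exponentiate and integrate the inequality
$$\log q_t(x+v)\ge\log q_t(x)+\langle s_t(x),v\rangle-\beta|v|^2/2 .$$
This gives $q_t(x)\le(\beta/2\pi)^{d/2}$.

A ball of constant radius carries at least half the mass, so $q_t\ge c$ at some point of it. Integrating the score from that point gives the lower bound.

(b) Completing the square gives
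$$\mathbb E\big[e^{\langle v,\xi\rangle}\mid X_t=x\big]=e^{|v|^2/2}\,\frac{q_t(x-\sigma_tv)}{q_t(x)}.$$
Apply Taylor's theorem and the Hessian bound.

(c) Write $X_{t'}=mX_t+\sigma\xi$, where $m=m_{t'-t}$ and $\sigma=\sigma_{t'-t}$. The proof of (b) applies to this transition as well. Together with (a), it gives
$$\mathbb E\big[|X_t-x'|\ \big|\ X_{t'}=x'\big]\le C\sqrt{t'-t}\,(1+|x'|).$$
Differentiating $q_{t'}(x')=m^{-d}\,\mathbb E\,q_t((x'-\sigma\xi)/m)$ yields
$$s_{t'}(x')=m^{-1}\,\mathbb E\big[s_t(X_t)\mid X_{t'}=x'\big].$$
The claim follows from (a) and the Lipschitz bound on $s_t$. ∎
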